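# Asymptotically Exact Bounds for the Adversarial Continuum-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuum-armed bandit problem, an algorithm picks a point of $[0,1]$ in each of $n$ trials and learns only the cost of that point. For $\alpha$-Hölder costs chosen by an oblivious adversary, Kleinberg bounded the expected regret by $O(n^{1-q}\log^q n)$, where $q=\alpha/(2\alpha+1)$. We determine the minimax expected regret against an adaptive adversary to within a factor $1+o(1)$. It has exactly this order, and its leading constant is given by an explicit convex program. For $L$-Lipschitz costs it is $(c+o(1))(Ln^2\log n)^{1/3}$, with $0.442\le c\le0.448$. The same program gives the exact asymptotics of the high-probability regret against both kinds of adversary. We also improve the constant in the expected regret against an oblivious adversary with Lipschitz costs.

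## 1 Introduction

A bandit algorithm repeatedly selects a strategy, pays its cost, and sees nothing about the other strategies. Its *regret* is the amount by which its total cost exceeds that of the best fixed strategy. When the strategies form an interval, learning is possible only if nearby strategies have similar costs. We study the adversarial model of Kleinberg [12], in which every cost function maps $[0,1]$ to $[0,1]$ and is locally Hölder with exponent $\alpha$ and constant $L$.

Put $q=\alpha/(2\alpha+1)$. Kleinberg obtained expected regret $O(n^{1-q}\log^q n)$ by running a finite-armed algorithm on a grid, and he showed that the exponent of $n$ is optimal. Better finite-armed algorithms improve this bound. Against an oblivious adversary, the forecaster of Audibert and Bubeck [1] removes the logarithm; see [6]. For $\alpha=1$, the $K$-armed bound $\sqrt{2Kn}+48K$ of Zimmert and Lattimore [18] yields about $1.89(Ln^2)^{1/3}$. Against an adaptive adversary, Neu's Exp3-IX [15] yields about $2.08(Ln^2\log n)^{1/3}$. Other work obtains smaller regret on benign instances [3, 16]. These results do not identify the leading constant in the worst case.

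Here we find that constant for the adaptive adversary, and for high-probability regret against either adversary. Section 3 defines a number $\kappa=\kappa_\alpha$ as the value of a convex program. Let

$$\Gamma_n(\lambda)=c_\alpha L^{1-2q}n^{1-q}\lambda^q,\qquad c_\alpha=\frac{\kappa^{1-q}}{q^q(1-q)^{1-q}}.$$

Suppose that $\delta=\delta_n\le1/2$ and $\log(1/\delta)=o(n)$. Theorems 4.3 and 5.2 show that each entry below is the minimax regret up to a factor $1+o(1)$.

| Adversary | Guarantee | Minimax regret |
|---|---|---|
| adaptive | in expectation | $\Gamma_n\big(\frac{\log n}{2\alpha+1}\big)$ |
| adaptive | with probability $1-\delta$ | $\Gamma_n\big(\log\frac1\delta+\frac{\log n}{2\alpha+1}\big)$ |
| oblivious | with probability $1-\delta$, $\delta\to0$ | $\Gamma_n\big(\log\frac1\delta\big)$ |

We prove $0.638\le c_1\le0.646$. In the Lipschitz case, the constant $2.08$ above is therefore replaced by the optimal one, which lies between $0.442$ and $0.448$.

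The constant reflects a special feature of this model. The feedback is exact, so the adversary must create its own noise, and must do so while keeping every cost function continuous and bounded. Our algorithm exploits this by estimating costs with a *nonlinear* function of the feedback. It smooths over ranks in its current sampling distribution, which keeps the average bias under control however irregular that distribution becomes.

The closest lower bound is due to Bacchiocchi, Cesari and Colomboni [4]. They recently showed, up to constant factors, that an adaptive adversary forces the logarithm in the $K$-armed problem. We borrow their device of withdrawing an arm's advantage after it has been played too often. Noise shared by all arms appears in the lower bounds of Gerchinovitz and Lattimore [11]. On the algorithmic side we use implicit normalization [1], the variance bonus of Exp3.P [2], kernels that depend on the sampling distribution [5], and rank smoothing from regression [17]. The pairing of an optimal kernel with a hardest bump goes back to the exact constants of Korostelev [13] and Donoho [7] for estimation in Gaussian noise. Optimizing a bandit estimator by minimax duality is in the spirit of [8, 14].

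Our results have three limitations. We have no closed form for $\kappa$. We do not treat the random model of [12]. Finally, for *expected* regret against an *oblivious* adversary we do not find the exact constant: Section 6 improves $1.89$ to $1.34$ and proves a lower bound of $0.40$.

## 2 Terminology and Conventions

Fix $\alpha\in(0,1]$ and $L,r>0$. A *cost function* is a map $C:[0,1]\to[0,1]$ satisfying

$$|C(u)-C(u')|\le L|u-u'|^\alpha\quad\text{whenever }|u-u'|\le r.$$

In step $t$ a randomized algorithm picks $u_t\in[0,1]$ and observes $Y_t=C_t(u_t)$. It may know $n,\delta,\alpha,L,r$. There are two kinds of adversary.

**Oblivious** The cost functions $C_1,\dots,C_n$ are fixed in advance. This is the adversarial model of [12].

**Adaptive** The cost function $C_t$ may depend on $u_1,\dots,u_{t-1}$.

In both cases the regret is the random variable

$$\mathrm{Reg}_n=\sum_{t=1}^nC_t(u_t)-\min_u\sum_{t=1}^nC_t(u).$$

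For a given kind of adversary, $R_n$ denotes the minimax value of $\mathbf E\,\mathrm{Reg}_n$. Likewise $R_n(\delta)$ is the infimum of those $x$ for which some algorithm ensures $\Pr(\mathrm{Reg}_n>x)\le\delta$ against every such adversary. We write

$$\lambda_0=\log\frac1\delta\ \ \text{(oblivious)},\qquad \lambda_0=\log\frac1\delta+\frac{\log n}{2\alpha+1}\ \ \text{(adaptive)},$$

and assume that $\delta\le1/2$, $\lambda_0\to\infty$ and $\lambda_0=o(n)$.

Logarithms are natural. In Sections 4–6, asymptotic notation refers to $n\to\infty$. It may depend on objects declared to be fixed, but is uniform over algorithms, adversaries and histories. We write $\mathbf E_t$ for expectation given everything before step $t$.

Let $\mathcal H$ be the set of $f:\mathbb R\to\mathbb R$ with $|f(z)-f(z')|\le|z-z'|^\alpha$ for all $z,z'$. For compactly supported integrable $g$, put

$$\|g\|_*=\sup\Big\{\int gf:\ f\in\mathcal H,\ f(0)=0\Big\}.$$

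## 3 The leading constant

In the following definitions $y\in[0,1]$ is a cost level and $z\in\mathbb R$ is a rescaled displacement. A subscript $y$ denotes a partial derivative.

A *bump* is a pair $(\mu,D)$ with these properties.

- $\mu$ is a smooth positive probability density on $[0,1]$.
- $D(y,z)$ has compact support in $(0,1)\times\mathbb R$, and $D$ and all its $y$-derivatives are jointly continuous.
- $D(y,\cdot)\in\mathcal H$ for every $y$.

Writing $J=\mu D$, define its *gain* and *information* by

$$A=\int J(y,0)\,dy,\qquad \mathcal I=\frac12\iint\frac{J_y(y,z)^2}{\mu(y)}\,dy\,dz.$$

The pairs $(\mu,J)$ form a convex set, on which $A-\mathcal I$ is concave. We define

$$\kappa=\sup_{\text{bumps}}\,(A-\mathcal I).$$

A *kernel* is a compactly supported function $G$ on $[0,1]\times\mathbb R$, even in $z$, such that $G$ and $G_y$ are continuous and $\int G(y,z)\,dz=y-y_0$ for some constant $y_0$. Its *price* is

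$$\mathcal P(G)=\sup_y\Big(\|G_y(y,\cdot)\|_*+\tfrac12\|G(y,\cdot)\|_2^2\Big).$$

The two terms will measure the bias and the variance of our estimator.

**Lemma 3.1.** *We have $\kappa=\inf_G\mathcal P(G)$ and $0<\kappa<\infty$.*

*Proof.* For $G\in L^2([0,1]\times\mathbb R)$ let

$$\Phi(G;\mu,J)=\int J(y,0)\,dy+\iint\big(J_yG+\tfrac12\mu G^2\big).$$

Its minimum over $G$ is $A-\mathcal I$. If $G$ is a kernel, test $\|G_y\|_*$ against $D(y,0)-D(y,\cdot)$, average over $\mu$, and integrate by parts in $y$. This gives $\mathcal P(G)\ge\Phi\ge A-\mathcal I$. Hence $\kappa\le\inf\mathcal P<\infty$. Multiplying $D$ by a small $t>0$ changes $A-\mathcal I$ to $tA-t^2\mathcal I$, so $\kappa>0$.

For the reverse inequality, consider the sets $\{G\in L^2:\Phi(G;\mu,J)\le\kappa+t\}$, indexed by bumps and by $t>0$. They are closed, convex and bounded, hence weakly compact. Since $\Phi$ is affine in $(\mu,J)$ and convex in $G$, the minimax theorem [10], applied to mixtures of finitely many bumps, shows that any finitely many of these sets intersect. Thus some $G^0\in L^2$ has $\Phi(G^0;\mu,J)\le\kappa$ for every bump. We turn $G^0$ into a kernel in three steps.

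*Smoothing.* Let $\chi$ be a smooth even density supported in $(-\epsilon,\epsilon)$. Let $G^1$ be the convolution of $G^0$ with $\chi$ in both variables, defined for $y\in[\epsilon,1-\epsilon]$. Given a compactly supported $f\in\mathcal H$, use the bump with

$$\mu=(1-t)\chi(\cdot-y)+t,\qquad J(y',z)=(1-t)\chi(y'-y)\,(f*\chi)(z),$$

and let $t\downarrow0$. Jensen's inequality and $|(f*\chi)(0)-f(0)|\le\epsilon^\alpha$ give

$$f(0)-\int G^1_y(y,z)f(z)\,dz+\tfrac12\|G^1(y,\cdot)\|_2^2\le\kappa+\epsilon^\alpha.\tag{1}$$

*Truncation.* Let $\psi(z)=(1-\epsilon\log\max(1,|z|))_+$. Since $\log(1+x)\le x^\alpha/\alpha$, for $|z|\le|z'|$ we have

$$|\psi(z)-\psi(z')|\le\frac\epsilon\alpha\cdot\frac{|z-z'|^\alpha}{\max(1,|z|)^\alpha}.$$

So $\pm(\alpha/\epsilon)\psi\in\mathcal H$. Also $-\psi f/(1+\epsilon/\alpha)\in\mathcal H$ whenever $f\in\mathcal H$ and $f(0)=0$, because $|f(z)|\le|z|^\alpha$. Substituting these functions in (1), we find that $G^2=\psi G^1$ satisfies

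$$\int G^2_y\,dz=1+O(\epsilon),\qquad \|G^2_y\|_*+\tfrac12\|G^2\|_2^2\le(1+\epsilon/\alpha)(\kappa+\epsilon^\alpha)$$

at every level. Both statements persist for $G^3(y,z)=G^2(\epsilon+(1-2\epsilon)y,z)$, which is defined for all $y\in[0,1]$.

*Normalization.* Add $e(y)(1-|z|)_+$ to $G^3$, where $e(0)=0$ and $e'=1-\int G^3_y\,dz$. Since $e$ and $e'$ are $O(\epsilon)$, the price grows by $O(\epsilon)$. Taking the even part in $z$ does not increase the price, by convexity. The result is a kernel of price $\kappa+O(\epsilon^\alpha)$. $\square$

**Lemma 3.2.** *If $\alpha=1$, then $0.1965\le\kappa\le1/\sqrt{8\pi}<0.1995$. Moreover, some kernel has $\mathcal P(G)<0.2$ and $\|G(y,\cdot)\|_1\le1/2$ for all $y$.*

*Proof.* Let $w(y)$ be the standard normal density evaluated at the normal $y$-quantile. Then $w''=-1/w$, $w'(1/2)=0$ and $w(1/2)=1/\sqrt{2\pi}$. Let $k_t$ be the uniform density on $[-w(t)-\epsilon,\,w(t)+\epsilon]$, and put $G(y,\cdot)=\int_{1/2}^yk_t\,dt$. Then $\|G(y,\cdot)\|_1=|y-1/2|$ and $\|k_y\|_*\le(w(y)+\epsilon)/2$.

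For $1/2\le t\le t'$ we have $\int k_tk_{t'}\le1/(2w(t))$. Hence, for $y\ge1/2$,

$$\|G(y,\cdot)\|_2^2\le\int_{1/2}^y\frac{y-t}{w(t)}\,dt=w(1/2)-w(y).$$

The case $y\le1/2$ is symmetric. So the price is at most $(w(1/2)+\epsilon)/2$. To obtain a kernel, replace the uniform shape by a continuous even density on the same interval that is close to it in $L^2$. The widths are bounded away from zero, so the price bound changes arbitrarily little, and $\|G\|_1$ is unchanged.

Conversely, let a kernel have price $c$. Fix $\vartheta\in(0,\pi/2)$ and put

$$\Delta=\frac c{\sin^2\vartheta},\qquad \phi(z)=(\Delta-|z|)_+,\qquad m=\sqrt2\,\|\phi\|_2=\sqrt{4\Delta^3/3}.$$

The function $g(y)=m^{-1}\int G(y,z)\phi(z)\,dz$ satisfies $g^2\le\frac12\|G\|_2^2\le c$. Testing $\|G_y\|_*$ against $\Delta-\phi$ gives $\Delta-mg'\le c-g^2$. Therefore

$$1\le\int_0^1\frac{mg'}{\Delta\cos^2\vartheta+g^2}\,dy\le\frac{2m\vartheta}{\sqrt\Delta\cos\vartheta}=\frac{4c\,\vartheta}{\sqrt3\sin^2\vartheta\cos\vartheta}.$$

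Taking $\vartheta=0.72$ gives $c\ge0.1965$. $\square$

Since $c_1=3(\kappa/2)^{2/3}$, the numerical values in the introduction follow.

## 4 An algorithm for the adversarial model

The algorithm keeps a probability vector $p$ on a fine grid and uses each observation to estimate the costs of many grid points. The right amount of smoothing depends on both the local cost level and the local sampling probability. We therefore divide $[0,1]$ into blocks on which every cost function is nearly constant, and smooth within each block.

Fix $\kappa'>\kappa$, a kernel $G$, and $\epsilon>0$ such that $(1+3\epsilon)(\mathcal P(G)+2\epsilon)\le\kappa'$. Let $G$ vanish for $|z|\ge a$. Fix a large integer $B\ge1/r$ and partition $[0,1]$ into $B$ equal intervals, the *blocks*. Given $\lambda\to\infty$ with $\lambda=o(n)$, define $h,s,\gamma$ by

$$\alpha\kappa nL^2h^{2\alpha+1}=(1+\alpha)\lambda,\qquad s=Lh^\alpha,\qquad\gamma=sh.$$

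All three tend to zero, and substitution shows that

$$\kappa ns+\lambda/\gamma=\Gamma_n(\lambda).\tag{2}$$

Put $N=\lceil\lambda/h\rceil$, $V=1/h$ and $\eta=\gamma/\sqrt\lambda$. The grid points are $x_i=(i-\frac12)/N$ for $1\le i\le N$.

Let $P_b$ be the mass that $p$ gives to block $b$. Divide $[0,1]$ into consecutive intervals $I_i$ of lengths $p_i/P_b$, one for each grid point of the block, in increasing order. Let $Q=Q_b$ equal $x_i$ on $I_i$, and extend $Q$ to an even function of period 2.

Call the block *heavy* if $P_b\ge s\sqrt h$ and *light* otherwise. For a heavy block define

$$\tau=Bh\,(BP_b)^{-\frac1{1+\alpha}},\qquad s_b=L(\tau/B)^\alpha=\frac\gamma{P_b\tau}=s\,(BP_b)^{-\frac\alpha{1+\alpha}}.$$

Then $\tau$, $s_b$ and $\gamma/P_b$ are $o(1)$. By concavity,

$$\sum_{b\text{ heavy}}P_bs_b\le\frac sB\sum_b(BP_b)^{\frac1{1+\alpha}}\le s.\tag{3}$$

For $U,v,y\in[0,1]$ let

$$K(U,v,y)=\frac1\tau\sum_{U'\in\{U,-U,2-U\}}G\Big(y,\frac{U'-v}\tau\Big),\qquad W_i(U,y)=\frac1{|I_i|}\int_{I_i}K(U,v,y)\,dv.$$

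Let $\mathcal F(y)$ be the set of cost functions that stay within $LB^{-\alpha}$ of $y$ on the block. The worst-case bias and second moment of $W_i$ at level $y$ are

$$\beta_i(y)=\sup_{f\in\mathcal F(y)}\Big[\int_0^1W_i\big(U,f(Q(U))\big)\,dU-f(x_i)+y_0\Big],$$

$$\sigma_i^2(y)=\sup_{f\in\mathcal F(y)}\int_0^1W_i\big(U,f(Q(U))\big)^2\,dU.$$

The algorithm, shown in Figure 1, compensates for them with the bonus $\rho_i=\beta_i+\gamma\sigma_i^2/(2P_b)$.

---

ALGORITHM **RANK**

Set $X_1=\dots=X_N=0$. For $t=1,\dots,n$:

1. Find the $m$ for which the numbers $p_i=V^{-1}(e^{\eta X_i+m}-1)^{-1}$ are positive and sum to 1.
2. Draw a block $b$ with probability $P_b$, and draw $U$ uniformly from $[0,1]$.
3. Play $u_t=Q_b(U)$ and observe $Y_t$.
4. Add $\ell_{t,i}$ to each $X_i$, where

$$\ell_{t,i}=\begin{cases}\big(W_i(U,Y_t)-(1+3\epsilon)\rho_i(Y_t)\big)/P_b&\text{if $b$ is heavy and contains $x_i$,}\\ -y_0&\text{if $x_i$ lies in a light block,}\\ 0&\text{otherwise.}\end{cases}$$

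Figure 1: The rank-smoothing algorithm

---

**Lemma 4.1.** *If the constant $B$ is large enough, then for large $n$ the following hold in every heavy block, for all $U$ and $y$. Sums range over the grid points of the block.*

*(a) $\sum_i|I_i|W_i(U,y)=y-y_0$ and $\sum_i|I_i|\,|W_i(U,y)|\le\|G(y,\cdot)\|_1$.*

*(b) $|W_i|=O(1/\tau)$ and $0\le\beta_i\le\rho_i=O(1)$.*

*(c) $\sum_i|I_i|\rho_i(y)\le(\mathcal P(G)+2\epsilon)s_b$.*

*Proof.* Assume $a\tau<1/2$. Because $G$ is even, the three terms of $\int_0^1K\,dv$ combine into $\int G(y,z)\,dz$. The same holds for $|G|$, which proves (a). Unfolding the reflections in $U$ gives

$$\int_0^1K\big(U,v,f(Q(U))\big)\,dU=\int G\big(f(Q(v+\tau z)),z\big)\,dz.\tag{4}$$

In particular a constant $f$ has zero bias, so $\beta_i\ge0$. The function $K$ is $O(1/\tau)$ and vanishes unless $|U-v|\le a\tau$. Hence $\beta_i=O(1)$ and $\sigma_i^2=O(1/\tau)$, and (b) follows.

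For (c), let $\omega$ be the largest change in $G$ or $G_y$ when $y$ moves by at most $LB^{-\alpha}$. It tends to zero as $B\to\infty$. Choose any $f_i\in\mathcal F(y)$, one for each $i$. When $Q(v)=x_i$, put

$$\varphi_v(z)=f_i(Q(v+\tau z))-f_i(x_i),\qquad\text{and let}\quad\bar\varphi=\tfrac12\int_{-1}^1\varphi_v\,dv.$$

The variation of $Q$ over a period is at most $2/B$. So $\frac12\int_{-1}^1|Q(v+d)-Q(v)|\,dv\le|d|/B$ for every $d$. Jensen's inequality now gives

$$\tfrac12\int_{-1}^1|\varphi_v(z)-\varphi_v(z')|\,dv\le L\big(\tau|z-z'|/B\big)^\alpha=s_b|z-z'|^\alpha.\tag{5}$$

Thus $\bar\varphi/s_b\in\mathcal H$ and $\bar\varphi(0)=0$.

By (4) and the mean value theorem, the bias of $W_i$ at $f_i$ is at most the average over $v\in I_i$ of

$$\int G_y(y,z)\varphi_v(z)\,dz+\omega\int_{-a}^a|\varphi_v(z)|\,dz.$$

Multiply by $|I_i|$ and sum. Since $G$ is even and $\varphi_{-v}(z)=\varphi_v(-z)$, we may replace $\int_0^1dv$ by $\frac12\int_{-1}^1dv$. Using (5) and taking suprema over the $f_i$, we get

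$$\sum_i|I_i|\beta_i(y)\le s_b\big(\|G_y(y,\cdot)\|_*+2a^{1+\alpha}\omega\big).$$

For the second moment, note that only $U'=U$ contributes to $K$ when $v\in[a\tau,1-a\tau]$. For such $v$ and any $f\in\mathcal F(y)$,

$$\int_0^1K\big(U,v,f(Q(U))\big)^2dU\le\tau^{-1}\big(\|G(y,\cdot)\|_2+\sqrt{2a}\,\omega\big)^2.$$

The remaining $v$ have measure $2a\tau$, and for them the integral is $O(1/\tau)$. By Jensen's inequality, $\sum_i|I_i|\sigma_i^2(y)\le\tau^{-1}(\|G(y,\cdot)\|_2^2+2\epsilon)$ once $B$ and then $n$ are large. Since $\gamma/(P_b\tau)=s_b$, (c) follows. $\square$

The next lemma is a deterministic bound for the implicitly normalized weights [1] of step 1. Write $p_t$ for the vector used in step $t$, and put $S_t=\sum_ip_{t,i}(1+Vp_{t,i})\ell_{t,i}^2$.

**Lemma 4.2.** *If $\eta(1+Vp_{t,i})|\ell_{t,i}|\le d\le1/2$ for all $t,i$, then for every $j$,*

$$\sum_t\langle p_t,\ell_t\rangle-\sum_t\ell_{t,j}\le\frac{1+\log(1+N/V)}\eta+\frac{\eta e^{4d}}2\sum_tS_t.$$

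*Proof.* For $x>0$ let $F(x)=V^{-1}\log(1-e^{-x})$. Then $F'=V^{-1}(e^x-1)^{-1}$ and $F''=-F'(1+VF')$. Define

$$\Psi(X)=\max_m\Big[\sum_iF(\eta X_i+m)-m\Big].$$

The maximizer is the $m$ of step 1. Since $F<0$ and $\eta X_j+m>0$, we have $\Psi(X)\le\eta X_j$. Taking $m=\log(1+N/V)$ gives $\Psi(0)\ge-1-\log(1+N/V)$.

We have $1+VF'(x)=1/(1-e^{-x})$. So one update moves each argument $x=\eta X_i+m$ by at most $d(1-e^{-x})$ when $m$ is held fixed. Along this move $x$ stays positive and $1+VF'$ at most doubles. Since $|(\log|F''|)'|\le2(1+VF')$, the value $|F''|$ grows by at most a factor $e^{4d}$. By Taylor's theorem, $\Psi$ increases by at least $\eta\langle p_t,\ell_t\rangle-\eta^2e^{4d}S_t/2$. Sum over $t$. $\square$

**Theorem 4.3.** *For both kinds of adversary, $R_n(\delta)\le(1+o(1))\Gamma_n(\lambda_0)$. For adaptive adversaries, $R_n\le(1+o(1))\Gamma_n\big(\frac{\log n}{2\alpha+1}\big)$.*

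*Proof.* We first show that for large $n$ and every $j$,

$$\mathbf E_t\,e^{\gamma\ell_{t,j}}\le e^{\gamma(C_t(x_j)-y_0)}.\tag{6}$$

In a light block this holds because costs are nonnegative. Suppose $x_j$ lies in a heavy block $b$. Conditionally on drawing $b$, let $\beta$ and $\sigma^2$ be the actual bias and second moment of $W_j(U,Y_t)$, and let $\bar\rho$ be the mean of $\rho_j(Y_t)$. Whenever $b$ is drawn we have $C_t\in\mathcal F(Y_t)$, so

$$\bar\rho\ge\max(\beta,0)+\gamma\sigma^2/(2P_b).$$

By Lemma 4.1(b), $\gamma|\ell_{t,j}|=O(s_b)=o(1)$. The same lemma gives $\rho_j^2=O(\rho_j)$, and hence $\mathbf E_t\ell_{t,j}^2\le((1+\epsilon)\sigma^2+O(\bar\rho))/P_b$. Using $e^x\le1+x+x^2e^{|x|}/2$ and $\gamma/P_b=o(1)$, we obtain

$$\frac{\mathbf E_te^{\gamma\ell_{t,j}}-1}\gamma\le C_t(x_j)-y_0+\beta+(1+2\epsilon)\Big(\frac{\gamma\sigma^2}{2P_b}-\bar\rho\Big)\le C_t(x_j)-y_0.$$

This proves (6). By Markov's inequality, for each $j$ and $x\ge0$, with probability at least $1-e^{-\lambda-x}$,

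$$\sum_t\ell_{t,j}\le\sum_t(C_t(x_j)-y_0)+(\lambda+x)/\gamma.\tag{7}$$

Next we compare the estimates with the costs paid. Let $Z_t=\kappa's_b$ if the block $b$ drawn in step $t$ is heavy, and $Z_t=1+|y_0|$ otherwise. The light blocks have total mass $o(s)$. So Lemma 4.1(a,c) and (3) give

$$Y_t-y_0\le\langle p_t,\ell_t\rangle+Z_t+o(s),\qquad\mathbf E_tZ_t\le(\kappa'+o(1))s.\tag{8}$$

As $0\le Z_t=O(1)$, we have $\mathbf E_te^{\sqrt\gamma Z_t}\le\exp(\sqrt\gamma(\kappa'+o(1))s)$. Hence, with probability at least $1-e^{-\lambda-x}$,

$$\sum_tZ_t\le(\kappa'+o(1))ns+(\lambda+x)/\sqrt\gamma.\tag{9}$$

By Lemma 4.1, $\sum_ip_{t,i}|\ell_{t,i}|=O(1)$, so $Vp_{t,i}|\ell_{t,i}|=O(s/\gamma)$. Also $|\ell_{t,i}|$ is $O(s_b/\gamma)$ in a drawn heavy block and $O(1)$ elsewhere. Thus Lemma 4.2 applies with $d=o(1)$, and $S_t=O((Z_t+s)/\gamma)$. Since $\eta=\gamma/\sqrt\lambda$ and $N/V=O(\lambda)$, the right side of that lemma is

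$$o(\lambda/\gamma)+o(1)\sum_t(Z_t+s).\tag{10}$$

Finally, the best grid point costs at most $nLN^{-\alpha}=o(ns)$ more than the best strategy. Combining (7)–(10) with (2) yields

$$\Pr\Big(\mathrm{Reg}_n>(\kappa'/\kappa+o(1))\Gamma_n(\lambda)+2x/\gamma\Big)\le(N'+1)e^{-\lambda-x}\qquad(x\ge0).$$

Here $N'=1$ for an oblivious adversary, whose best grid point is fixed, and $N'=N=O(\lambda n^{1/(2\alpha+1)})$ for an adaptive one.

Take $\lambda=\lambda_0+2\log\lambda_0$. In both cases the right side is at most $\delta e^{-x}$ for large $n$. Setting $x=0$ bounds $R_n(\delta)$. Setting $\delta=1/2$ and integrating over $x$ bounds $R_n$, because $1/\gamma=o(\Gamma_n(\lambda))$. By Lemma 3.1, $\kappa'$ may be taken arbitrarily close to $\kappa$. $\square$

## 5 Lower bounds for the adversarial model

The adversary will draw a random cost level in each step and deform it near a few hidden locations. An oblivious adversary hides at most one location. An adaptive adversary hides many, and abandons each one that the algorithm visits too often. We show that some location goes unnoticed with sufficient probability.

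Fix a small $\epsilon>0$ and a bump with $A-\mathcal I\ge(1-\epsilon)\kappa$. Necessarily $\mathcal I>0$. After a translation we may assume that $z=0$ maximizes $\int J(y,z)\,dy$. Fix $a$ so large that $D=0$ for $|z|\ge a/2$ and $2\sup|D|\le a^\alpha$. Given $\lambda\to\infty$ with $\lambda=o(n)$, we now define $h$ and $s$ by

$$s=Lh^\alpha,\qquad nhs^2\mathcal I=\lambda.$$

The weighted AM–GM inequality gives $A\ge\big(\frac{A-\mathcal I}{1-q}\big)^{1-q}\big(\frac{\mathcal I}q\big)^q$. Therefore

$$nsA=A\,\mathcal I^{-q}L^{1-2q}n^{1-q}\lambda^q\ge(1-\epsilon)\Gamma_n(\lambda).\tag{11}$$

Let $M\ge1$ be an integer with $\nu:=\sqrt{Mh}\to0$. Divide $[0,1]$ into $M$ equal segments, and let $\Theta_j$ consist of the points of segment $j$ at distance at least $ah$ from its ends. Independently for each $j$, with probability $1/\lambda$ place a *center* uniformly in $\Theta_j$. Otherwise leave the segment empty.

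Say that step $t$ *hits* a point $\theta$ if $|u_t-\theta|<ah$. The point is *live* in step $t$ if fewer than $\nu n/M$ earlier steps hit it, and it *survives* if it is still live after step $n$. Draw $\xi_1,\dots,\xi_n$ independently from $\mu$, and put

$$C_t(u)=\xi_t-s\sum_{\text{live centers }\theta}D\Big(\xi_t,\frac{u-\theta}h\Big).$$

These are cost functions for large $n$. Each term is Hölder with constant $L$. Different terms have supports at least $ah$ apart, and $2s\sup|D|\le L(ah)^\alpha$, so the sum is Hölder with constant $L$ too. The values lie in $[0,1]$ because $y\mapsto y-sD(y,z)$ is an increasing bijection of $[0,1]$.

Let $\mu_z$ be the density of $\xi_t-sD(\xi_t,z)$. Changing variables gives $\mu_z=\mu+sJ_y(\cdot,z)+O(s^2)$ uniformly, and $\mu_z=\mu$ for $|z|\ge a$. So $\zeta_z=\log(\mu_z/\mu)$ is $O(s)$. Put $\mathrm{KL}(z)=-\int\mu\zeta_z\ge0$. Expanding the logarithm to second order, with $\int\mu_z=1$, shows that

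$$\int\mathrm{KL}(z)\,dz=(1+o(1))s^2\mathcal I.\tag{12}$$

**Lemma 5.1.** *For every algorithm, some center survives with probability at least*

$$(1-o(1))\Big(1-\exp\big(-Me^{-(1+3\epsilon)\lambda}\big)\Big).$$

*Proof.* We may assume that the algorithm is deterministic. For $\theta\in\Theta_j$ put $z_t=(u_t-\theta)/h$ and

$$\Lambda(\theta)=\exp\sum_{t:\ \theta\text{ live}}\zeta_{z_t}(Y_t).$$

Let $\bar\Lambda_j$ be the average of $\Lambda$ over $\Theta_j$. These quantities, and whether $\theta$ survives, are determined by the history of plays and observations. At most one center affects each observation. Hence the likelihood of the history, relative to having no centers, is the product of $\Lambda$ over the centers.

It follows that the segments remain independent given the history. Segment $j$ contains a surviving center with conditional probability

$$\pi_j=\frac{\lambda^{-1}|\Theta_j|^{-1}\int_{\Theta_j}\Lambda(\theta)\mathbf 1\{\theta\text{ survives}\}\,d\theta}{1-\lambda^{-1}+\lambda^{-1}\bar\Lambda_j}.$$

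Call $\theta\in\Theta_j$ *good* if

1. $\sum_t\mathrm{KL}(z_t)\le(1+\epsilon)\lambda$;
2. $\theta$ survives;
3. $\bar\Lambda_j\le\lambda$;
4. $\sum_{t:\ \theta\text{ live}}\big(\zeta_{z_t}(Y_t)+\mathrm{KL}(z_t)\big)\ge-\epsilon\lambda$.

The sets $\Theta_j$ have total measure $1-o(1)$. By (12), the sum in condition 1 integrates over $\theta$ to at most $(1+o(1))\lambda$. So condition 1 holds on a set of measure at least $\epsilon/2-o(1)$. The number of hits integrates to at most $2ahn$, so condition 2 fails on a set of measure at most $2a\nu=o(1)$.

Now fix $\theta\in\Theta_j$ and condition on segment $j$ being empty. Every step that hits a point of $\Theta_j$ then observes a fresh sample from $\mu$. Thus $\bar\Lambda_j$ has mean 1, and the sum in condition 4 is a martingale whose increments are $O(s)$ on hits and zero otherwise. Markov's and Chebyshev's inequalities give, unconditionally,

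$$\Pr(\text{3 or 4 fails at }\theta)\le\frac2\lambda+\frac{O(s^2)\,\mathbf E[\text{number of hits of }\theta]}{\lambda^2}.$$

This integrates over $\theta$ to $O(1/\lambda)$. So with probability $1-o(1)$ the good points have measure at least $\epsilon/4$.

A good point has $\Lambda(\theta)\ge e^{-(1+2\epsilon)\lambda}$, and the denominator of its $\pi_j$ is at most 2. On the event just described, for large $n$,

$$\sum_j\pi_j\ge\frac{\epsilon M}{8\lambda}e^{-(1+2\epsilon)\lambda}\ge Me^{-(1+3\epsilon)\lambda}.$$

The conditional probability that no center survives is $\prod_j(1-\pi_j)\le\exp(-\sum_j\pi_j)$. $\square$

**Theorem 5.2.** *For both kinds of adversary, $R_n(\delta)\ge(1-o(1))\Gamma_n(\lambda_0)$. For adaptive adversaries, $R_n\ge(1-o(1))\Gamma_n\big(\frac{\log n}{2\alpha+1}\big)$.*

*Proof.* Take $\lambda=\lambda_0/(1+4\epsilon)$. In the oblivious case let $M=1$. In the adaptive case let $M=\lceil1/(h\lambda)\rceil$, which is $\Omega(n^{1/(2\alpha+1)}\lambda^{-2})$. In both cases $Mh\to0$ and

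$$Me^{-(1+3\epsilon)\lambda}=Me^{-\lambda_0}e^{\epsilon\lambda}=T\delta\quad\text{with }T\to\infty.$$

By concavity, $1-e^{-T\delta}\ge2\delta(1-e^{-T/2})$ for $\delta\le1/2$. So Lemma 5.1 provides a surviving center with probability at least $(2-o(1))\delta$.

At most $\nu n+M=o(n)$ steps hit live centers. The algorithm therefore always pays at least $\sum_t\xi_t-o(ns)$. A surviving center costs $\sum_t\xi_t-s\sum_tD(\xi_t,0)$. By Hoeffding's inequality, $\sum_tD(\xi_t,0)\ge(1-\epsilon)nA$ except with probability $e^{-\Omega(n)}=o(\delta)$. Together with (11), this gives

$$\Pr\big(\text{a center survives and }\mathrm{Reg}_n>(1-3\epsilon)\Gamma_n(\lambda)\big)\ge(2-o(1))\delta.\tag{13}$$

When $M=1$, we may keep the center's term in $C_t$ in every step, live or not. This changes nothing on the event that the center survives, so (13) still holds, and the adversary is now oblivious. In either case, some fixed choice of the centers and the $\xi_t$ makes the probability in (13) exceed $\delta$. Since $\epsilon$ is arbitrary, the bound on $R_n(\delta)$ follows.

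For the expectation, take $\delta=1/2$ in the adaptive case, so that the event in (13) has probability $1-o(1)$. Outside it the regret is at least $-o(ns)$, because $C_t(0)=\xi_t$. $\square$

## 6 Expected regret against an oblivious adversary

We close with the quantity studied in [12]. It corresponds to bounded $\lambda$, where our two constructions no longer meet. They still give explicit constants. For comparison, the lower bound stated in [6] has constant $0.15$, in a model where only the mean cost need be Lipschitz.

**Theorem 6.1.** *For $\alpha=1$, oblivious adversaries and all large $n$,*

$$0.40\,(Ln^2)^{1/3}\le R_n\le1.34\,(Ln^2)^{1/3}.$$

*Proof.* Run **RANK** with the kernel of Lemma 3.2, with $\kappa'=0.2$, and with $\beta_i$ in place of $(1+3\epsilon)\rho_i$. Keep $s=Lh$ and $\gamma=sh$, but set

$$h=3.7(L^2n)^{-1/3},\qquad\eta=\gamma,\qquad N=\lceil25/h\rceil,\qquad V=4/(25h).$$

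Lemma 4.1 still holds, and Lemma 4.2 still applies with $d=o(1)$. By the definition of $\beta_j$, we have $\mathbf E_t\ell_{t,j}\le C_t(x_j)-y_0$.

Given that a heavy block is drawn, the mean of $W_i^2$ is at most the mean of $\sigma_i^2(Y_t)$. Also $(W_i-\beta_i)^2\le(1+\epsilon)W_i^2+O(1)$. So Lemma 4.1(a,c), (3) and $\gamma=o(s)$ give

$$\mathbf E_t\Big[Y_t-y_0-\langle p_t,\ell_t\rangle+\frac\gamma2\sum_ip_{t,i}\ell_{t,i}^2\Big]\le(0.2+o(1))s.$$

Since $\sum_ip_{t,i}|\ell_{t,i}|\le\frac12+o(1)$, the rest of $\gamma S_t/2$ is at most $(1+o(1))\gamma V/8=(0.02+o(1))s$. The factor $e^{4d}$ adds $o(s)$ per step, since $\gamma\,\mathbf E_tS_t=O(s)$. Discretization costs at most $L/(2N)\le0.02s$ per step. Finally, $1+\log(1+N/V)<6.06$ for large $n$. Hence

$$\mathbf E\,\mathrm{Reg}_n\le(0.24+o(1))nLh+\frac{6.06}{Lh^2}<1.34\,(Ln^2)^{1/3}.$$

For the lower bound, use the cost functions of Section 5 with $\lambda=3/4$ and one permanent center $\theta$, uniform in $[ah,1-ah]$. Equations (11) and (12) remain valid. Let $E$ be the event that step $t$ does not hit $\theta$. Because $z=0$ maximizes $\int J(y,z)\,dy$, the expected regret of this step relative to $\theta$ is at least $sA\Pr(E)$.

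Compare with the experiment in which $\theta$ is drawn but $C_t\equiv\xi_t$. There $E$ has probability $1-O(h)$. By (12) and the chain rule, the Kullback–Leibler divergence of that experiment relative to the true one, up to step $t$, is at most $(1+o(1))\lambda t/n$. The data-processing inequality for $E$, used as in [9], then gives $\Pr(E)\ge e^{-\lambda t/n}-o(1)$. Summing over $t$ and using (11),

$$R_n\ge(1-\epsilon-o(1))\,\frac{1-e^{-\lambda}}\lambda\,\Gamma_n(\lambda).$$

With $c_1\ge0.638$ and $\epsilon$ small, this exceeds $0.40\,(Ln^2)^{1/3}$. $\square$

## References

[1] J.-Y. AUDIBERT AND S. BUBECK. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research* 11, 2010.

[2] P. AUER, N. CESA-BIANCHI, Y. FREUND, AND R. SCHAPIRE. The nonstochastic multiarmed bandit problem. *SIAM J. Computing* 32:48-77, 2002.

[3] P. AUER, R. ORTNER, AND C. SZEPESVÁRI. Improved rates for the stochastic continuum-armed bandit problem. In *Proceedings of COLT 2007*.

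[4] F. BACCHIOCCHI, T. CESARI, AND R. COLOMBONI. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

[5] S. BUBECK, R. ELDAN, AND Y. T. LEE. Kernel-based methods for bandit convex optimization. In *Proceedings of STOC 2017*.

[6] S. BUBECK, G. STOLTZ, AND J. Y. YU. Lipschitz bandits without the Lipschitz constant. In *Proceedings of ALT 2011*.

[7] D. DONOHO. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields* 99:145-170, 1994.

[8] D. FOSTER, A. RAKHLIN, A. SEKHARI, AND K. SRIDHARAN. On the complexity of adversarial decision making. In *Proceedings of NeurIPS 2022*.

[9] A. GARIVIER, P. MÉNARD, AND G. STOLTZ. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research* 44, 2019.

[10] K. FAN. Minimax theorems. *Proceedings of the National Academy of Sciences* 39:42-47, 1953.

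[11] S. GERCHINOVITZ AND T. LATTIMORE. Refined lower bounds for adversarial bandits. In *Proceedings of NIPS 2016*.

[12] R. KLEINBERG. Nearly tight bounds for the continuum-armed bandit problem. In *Proceedings of NIPS 2004*.

[13] A. KOROSTELEV. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Teor. Veroyatnost. i Primenen.* 38:875-882, 1993.

[14] T. LATTIMORE AND C. SZEPESVÁRI. Exploration by optimisation in partial monitoring. In *Proceedings of COLT 2020*.

[15] G. NEU. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In *Proceedings of NIPS 2015*.

[16] C. PODIMATA AND A. SLIVKINS. Adaptive discretization against an adversary: Lipschitz bandits, dynamic pricing, and auction tuning. arXiv:2006.12367.

[17] W. STUTE. Asymptotic normality of nearest neighbor regression function estimates. *Annals of Statistics* 12:917-926, 1984.

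[18] J. ZIMMERT AND T. LATTIMORE. Connections between mirror descent, Thompson sampling and the information ratio. In *Proceedings of NeurIPS 2019*.
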